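# Near-Optimal Simulation Algorithms for Stochastic Consumption–Saving Problems with a Safety Net

Claude

*Autonomous unpublished manuscript*

**Abstract**

A consumption floor makes the life-cycle saving problem non-convex. Grids for this problem grow exponentially with the dimension of the exogenous state, and scenario trees grow exponentially with the horizon $T$. We prove that both costs can be avoided at any fixed accuracy. We assume CRRA utility, bounded second moments of income, initial wealth of order at most $T$, and bounded cumulative interest and discounting. The exogenous Markov process is otherwise arbitrary. For the one-asset model we construct a randomized policy that loses at most $\epsilon$ of expected utility per period and, for fixed $\epsilon$, takes $T^{2+o(1)}$ operations and simulator calls per path. With a fixed number of assets, bounded transfers between accounts, per-period discrete choices and monotone Lipschitz transitions, the count is $\exp(O(\log^6T))$. Neither count depends on the exogenous dimension, and both are exponential in a power of $1/\epsilon$. By contrast, certainty-equivalent rollout can lose a fixed share of consumption even when it looks $T/4$ periods ahead.

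**Keywords:** dynamic programming, consumption floor, non-convexity, curse of dimensionality, simulation

**JEL codes:** C61, C63, D15, E21

## 1 Introduction

Since Hubbard et al. (1995), life-cycle models have routinely combined uninsured risk with a means-tested consumption floor. The floor taxes away the savings of the poor, so the value function is not concave and optimal consumption jumps. Applications also call for many sources of persistent risk, such as earnings, health, medical spending and aggregate conditions.

Endogenous grid methods handle the non-convexity (Iskhakov et al., 2017; Druedahl and Jørgensen, 2017), but they need a grid over the exogenous state. Liu and Iskhakov (2026) dispense with that grid. They solve the deterministic model exactly by their policy-tree descendant (PTD) algorithm and apply it along simulated paths, either by certainty equivalence (PTD-SCEQ, after Cai and Judd, 2023) or by one-step rollout (PTD-OSA). These stochastic solvers have no accuracy guarantee. The authors list error bounds, deeper rollouts and several endogenous states as open directions.

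Known guarantees do not fill this gap. Random grids require regular transition densities (Rust, 1997), and the approximation schemes of Halman et al. (2014) require independent shocks. Sparse sampling is free of the dimension but exponential in the horizon (Kearns et al., 2002). For general Lipschitz problems, a cost exponential in the smaller of dimension and horizon is unavoidable (Belomestny, 2026).

Both costs have been avoided at fixed accuracy for optimal stopping (Chen and Goldberg, 2018), online packing (Cetin et al., 2025), and convex multistage programs with bounded per-stage Lipschitz constants (Zhang and Jaillet, 2025). The last two papers are closest to ours, and we use their technique of running a gradient method over all histories while evaluating only the coordinates that are needed. It does not apply directly. One can linearize a non-convex problem by optimizing over distributions of wealth (Manne, 1960). But misplaced probability mass can then be worth order $T$ in utility, and the resulting bound is at least exponential in $T$.

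This paper shows that a solver can be dimension-free, paid for per simulated path, and provably near-optimal in the non-convex model. The results on saving hold under Assumption 1, which bounds income moments, initial wealth, and cumulative interest and discounting. For fixed accuracy per period, Theorem 1 solves the one-asset model of Liu and Iskhakov at cost $T^{2+o(1)}$ per path. Proposition 1 shows that rollout with a certainty-equivalent tail does not achieve this accuracy, even at depth $T/4$.

The construction starts from the safety net itself. Because cash on hand never falls below the floor, a shortfall in wealth can be repaid at a bounded utility cost per dollar. The agent can therefore follow a plan that slightly violates the budget. She can also hold consumption constant for a time proportional to her wealth. Large stakes then arise only in decisions that are made rarely, and we show that $O(\log\log T)$ levels of nested simulation suffice.

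We then extend the analysis to several assets. Theorem 2 holds for every finite control problem with exogenous shocks, provided recent decisions may be revised at a price proportional to their number. Theorem 3 applies it to models with a fixed number of accounts, bounded transfers, per-period discrete choices and monotone Lipschitz transitions, at a cost quasi-polynomial in $T$. All bounds are exponential in a power of the inverse accuracy. They are complexity results, and we make no claim about speed in current calibrations.

Section 2 sets out the model. Section 3 treats one asset and Section 4 treats several. Section 5 concludes, and Appendix A contains the proofs.

## 2 Life-Cycle Model with Consumption Floor

Dates are $t=0,\dots,T-1$, with $T\ge16$. The exogenous state starts at a given $S_0$ and follows
$$S_{t+1}=g_t(S_t,\omega_{t+1}),$$
where the innovations $\omega_t$ are independent. States and innovations lie in arbitrary standard Borel spaces, and all primitives are measurable. We write $H_t=(S_0,\dots,S_t)$ and $H=H_{T-1}$.

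The agent holds balances $x\in\mathcal X=[\underline x,\infty)\times\mathbb R_+^{d-1}$, starting from $X_0$. The first coordinate is cash on hand, and $\underline x>0$ is the floor. She chooses consumption $c>0$, an option $i$ from a finite set $I$, and net deposits $q^2,\dots,q^d$. Each $q^k$ lies in a closed interval that contains zero and may depend on $(t,i,S_t)$. The choice is feasible if the end-of-period balances
$$a^1=x^1-c-\sum_{k\ge2}q^k,\qquad a^k=x^k+q^k\quad(k\ge2)$$
are nonnegative. Next period's balances are $X_{t+1}=f_t(a_t,i_t,S_{t+1})\in\mathcal X$. We suppress the last argument of $f_t$.

Let $V$ be the supremum, over all nonanticipative policies, of
$$\mathbb E\sum_{t<T}\beta^t\,[u(c_t)+\chi_t(i_t,S_t)],\qquad u'(c)=c^{-\gamma},\quad\gamma>0. \tag{1}$$
Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

**Assumption 1.** There are constants $R\ge1$, $\kappa\ge1$ and $m>0$ such that:

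1. $0<\beta\le1$ and $(R/\beta)^T\le\kappa$;
2. $f_t$ is nondecreasing and $R$-Lipschitz in $a$;
3. some function $\xi_{t+1}$ of $S_{t+1}$ with $\mathbb E\xi_{t+1}^2\le m^2$ bounds both $\|f_t(0,i)\|$ and $\|f_t(a,i)-f_t(a,i')\|$ for all $a,i,i'$;
4. $\|X_0\|\le mT$, $|q^k|\le m$ and $|\chi_t|\le m$.

The constant $\kappa$ stays fixed when a given lifetime is divided into more periods. Corollary 1 treats the other standard regime, an infinite horizon with $\beta\to1$. We assume no densities, mixing or stationarity.

**Example 1 (floor model).** Let $d=1$, with no discrete choice and $\chi_t=0$. For net income $Y_t$, a function of $S_t$, let
$$f_t(a)=\max\{Ra+Y_{t+1},\underline x\},\qquad \xi_t=\max\{|Y_t|,\underline x\}.$$
This is the stochastic model of Liu and Iskhakov (2026). All three of their income processes satisfy the moment bound.

**Example 2 (pension and labor supply).** Let $d=2$, let $i$ index hours of work, and let
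$$f_t(a,i)=\big(\max\{R_1a^1+Y_{t+1}(i),\underline x\},\;R_2a^2\big),\qquad 0<R_1,R_2\le R.$$
The second account is exempt from the means test. Withdrawals from it can be barred before a given age.

We call a policy *$\epsilon$-optimal* if its expected utility, averaged also over its own randomization, is at least $V-\epsilon T$. With logarithmic utility, this is a consumption-equivalent loss of at most $\kappa\epsilon$.

The *cost per path* is the number of operations needed to make all $T$ decisions along one realized history. An elementary real operation, a random draw and an evaluation of a primitive such as $g_t$ each count as one. We take $0<\epsilon\le1$ and $J=\lfloor\log_2T\rfloor+1$. The letter $C$ denotes constants that depend only on $\gamma,\underline x,m,d$ and $|I|$.

A natural candidate solver is *$j$-step rollout*. It treats the next $j$ innovations exactly and values the remaining periods with income replaced by its conditional mean. PTD-SCEQ has $j=0$ and PTD-OSA has $j=1$.

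**Proposition 1.** *For every $T$ divisible by four there is a floor model with logarithmic utility, $\beta=R=\underline x=1$ and $m=6$, in which $j$-step rollout loses more than $0.018\,T$ for every $j\le T/4$.*

## 3 Block Algorithm for the One-Asset Model

### 3.1 Guides and schedules

The tools in this subsection hold for any $d$. Define the *deficit* of $y$ relative to $x$ by
$$D(x,y)=\sum_k(x^k-y^k)^+.$$
It satisfies the triangle inequality. Set
$$c_-=\underline x\,\kappa^{-1/\gamma},\qquad L=\max\{1,u'(c_-/2)\},$$
$$c_+=\max\{\underline x,(2\kappa m/\epsilon)^{1/\gamma}\},\qquad \bar\xi=\max\{m,Lm^2/\epsilon\}.$$
Since $(\xi-\bar\xi)^+\le\xi^2/\bar\xi$, we have
$$L\,\mathbb E(\xi_t-\bar\xi)^+\le\epsilon. \tag{2}$$

**Definition 1.** A *guide* is a nonanticipative sequence of states $x_t\in\mathcal X$ and choices $(c_t,q_t,i_t)$ feasible at $x_t$. It need not obey the transition. Its *injections* are $e_0=D(x_0,X_0)$ and $e_{t+1}=D(x_{t+1},f_t(a_t,i_t))$.

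A *follower* starts at $y_0=X_0$ and imitates the guide, with consumption $c'_t$ and end-of-period balances $a'_t$. We allow her next state to be any $y_{t+1}\in\mathcal X$ and call $e'_{t+1}=D(f_t(a'_t,i_t),y_{t+1})$ her *leakage*, with $e'_0=0$. A follower who lives in the true model has no leakage.

**Lemma 1 (repayment).** *Under Assumption 1, there is an explicit feasible rule for the follower that copies $i_t$, keeps $c_-\le c'_t\le\max\{c_t,\underline x\}$, and satisfies on every path*
$$\sum_t\beta^tu(c'_t)\ge\sum_t\beta^tu(c_t)-L\sum_t(e_t+e'_t).$$

With one asset, the rule subtracts the current deficit from the guide's consumption, subject to a minimum. The floor ensures that this minimum is always affordable.

**Lemma 2 (bounded consumption).** *Under Assumption 1, some nonrandomized guide has no injections, consumption at most $c_+$, and expected utility at least $V-2\epsilon T$.*

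We obtain guides from concave problems of the following form.

**Definition 2.** A *schedule problem* has finitely many indices $b$, each with a date $t_b$ and a weight $W_b>0$. The history $H_{t_b}$ determines a finite label set $Z_b$ and a positive probability vector $\mu^0_b$ on it. A *schedule* $\mu$ assigns to each $b$ a probability vector $\mu_b(H_{t_b})$ on $Z_b$. The objective $F(\mu,H)$ is bounded and concave in these vectors. It has a supergradient whose $b$-th component is
$$W_b\,\mathbb E_U\,\psi_b(\mu,H,U),\qquad\psi_b\in[-1,1]^{Z_b},$$
where $U$ is uniform on $[0,1]$, and computing $\psi_b$ reads at most $\Delta$ of the vectors. A label may be declared *idle*, in which case $\psi_b$ must vanish on it. We write $|\mu_b|$ for the mass on non-idle labels.

**Algorithm 1: Evaluating a schedule on demand**

*Input:* a schedule problem, a step $\alpha\in(0,1]$ and a depth $K$.

1. Draw independent seeds $\zeta^0,\dots,\zeta^{K-1}$ once. Each consists of a full innovation sequence and a uniform variable $U^k$.
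2. To compute $\mu^{k+1}_b(h)$ at a history $h$ of date $t_b$, extend $h$ to a full history $\tilde H$ using the innovations of $\zeta^k$.
3. Evaluate $\psi=\psi_b(\mu^k(\tilde H),\tilde H,U^k)$, computing the required vectors of $\mu^k$ recursively.
4. Set $\mu^{k+1}_b(h)\propto\mu^k_b(h)\,e^{\alpha\psi}$, coordinate by coordinate.

*Output:* the schedule $\mu=\mu^k$, with $k$ drawn once and uniformly from $\{0,\dots,K-1\}$.

This is the on-the-fly method of Cetin et al. (2025) and Zhang and Jaillet (2025), run with exponential weights (Cesa-Bianchi and Lugosi, 2006). We need a bound in which idle mass is not charged.

**Lemma 3.** *For every schedule $\mu^*$, the output $\mu$ of Algorithm 1 satisfies*
$$\mathbb EF(\mu^*)-\mathbb EF(\mu)\le\frac1{\alpha K}\,\mathbb E\sum_bW_b\,\mathrm{KL}(\mu^*_b\|\mu^0_b)+\alpha\,\mathbb E\sum_bW_b|\mu_b|. \tag{3}$$
*Evaluating one vector of $\mu$ takes at most $(\Delta+2)^K$ recursive calls.*

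### 3.2 Constructing the blocks

Now consider the floor model. The *clipped model* replaces $Y_t$ by its projection $\tilde Y_t$ on $[-\bar\xi,\bar\xi]$. Set
$$M=\lceil3\kappa^2\bar\xi+\kappa c_+\rceil,\qquad A=\lceil16\kappa LM^2/\epsilon\rceil,\qquad\Gamma=14\kappa LA.$$

**Definition 3.** A *block* is a set of dates $B=[t_B,t_B+\ell_B)\subseteq[0,T)$, where $\ell_B$ is a power of two dividing $t_B$. Its labels are an idle label and the *programs* $z=(x,c)$ with
$$x\in\underline x+\frac{\ell_B}{A}\{0,1,\dots,6A^2\},\qquad c\in\Big(c_-+\frac1A\mathbb Z_+\Big)\cap[c_-,c_+].$$
A program starts with cash $x$ and consumes the smaller of $c$ and current cash in each period of $B$, in the clipped model. It earns
$$r_B(z)=\sum_{t\in B}\beta^t[u(c_t)-u(c_-)]$$
and, if $t_B+\ell_B<T$, leaves cash $x_B^+(z)$ at that date.

Every block has the same number $n\le14A^4$ of programs, and large balances occur only in long blocks. In particular,
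$$0\le r_B\le LM\ell_B,\qquad x-\underline x\le6A\ell_B,\qquad x_B^+\le\kappa(x+\ell_B\bar\xi)\le7\kappa A\ell_B. \tag{4}$$

We read $\mu_B(z)$ as the probability that the guide runs program $z$ on $B$. For $y\ge\underline x$, the masses that need and that bring more than $y$ at date $t$ are
$$\mathrm{Out}_t(y)=\sum_{B:\,t_B=t}\mu_B\{x>y\},\qquad \mathrm{In}_t(y)=\sum_{B:\,t_B+\ell_B=t}\mu_B\{x_B^+>y\},$$
except that $\mathrm{In}_0(y)=\mathbf 1\{X_0>y\}$. Define the net reward and the excess mass by
$$G(\mu)=\sum_B\langle r_B,\mu_B\rangle-L\sum_{t<T}\int_{\underline x}^\infty\big(\mathrm{Out}_t(y)-\mathrm{In}_t(y)\big)^+dy,$$
$$\mathrm{Ex}(\mu)=\sum_{t<T}\Big(\sum_{B\ni t}|\mu_B|-1\Big)^+.$$
Idle labels enter neither expression. The function $G$ is concave and $\mathrm{Ex}$ is convex. By (4), $G$ is $\Gamma\ell_B$-Lipschitz in each coordinate of $\mu_B$. Let $V_-=\sum_t\beta^tu(c_-)$.

**Lemma 4 (blocks suffice).** *In the floor model under Assumption 1, there is a schedule $\mu^*$ of point masses, with disjoint non-idle blocks, such that*
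$$V_-+\mathbb EG(\mu^*)\ge V-4\epsilon T.$$

Conversely, any schedule can be turned into a feasible policy.

**Algorithm 2: Executing a block schedule $\mu$**

At each date $t$:

1. Evaluate $\mu_B$ for the blocks starting at $t$. From the longest to the shortest, scale its non-idle part to a vector $\nu_B$ of mass $\min\{|\mu_B|,\,1-\sum_{B'\supsetneq B}|\nu_{B'}|\}$.
2. If the guide is in the middle of a program, continue it.
3. Otherwise the guide is *free*. She carries cash $x_B^+$ if she has just finished a program, $\underline x$ if she was idle, and $X_0$ if $t=0$. Match the distribution of carried cash, quantile by quantile, to the starting cash of the programs in the new $\nu_B$, and draw her next program from this matching. Unassigned mass is idle for one period, with cash $\underline x$ and consumption $c_-$.
4. The agent follows the guide by the rule of Lemma 1.

**Lemma 5 (execution).** *In the floor model under Assumption 1, Algorithm 2 is a feasible policy with expected utility at least*
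$$V_-+\mathbb E[G(\mu)-\Gamma\,\mathrm{Ex}(\mu)]-\epsilon T.$$

### 3.3 Performance of the block algorithm

The block algorithm applies Algorithm 1 to $F=G-2\Gamma\,\mathrm{Ex}$ and executes the output by Algorithm 2.

**Theorem 1 (one asset).** *In the floor model under Assumption 1, the block algorithm run at accuracy $\epsilon/7$ gives an $\epsilon$-optimal policy. Its cost per path is at most*
$$T^2\exp\!\big((C\kappa/\epsilon)^C(\log\log T)^2\big).$$
*For fixed $\epsilon$ and $\kappa$ this is $T^{2+o(1)}$, uniformly over exogenous processes.*

## 4 Checkpoint Algorithm for Models with Several Assets

With several assets, an agent can be rich in one account and close to the means test in another. Her decisions then cannot be held fixed over long blocks. We instead check the consistency of her plan at every time scale.

### 4.1 Records and revisions

A *finite model* has a given initial state and rewards $r_t(x,\theta,H_t)\in[0,1]$. The action $\theta$ is taken from a nonempty set determined by $(x,H_t)$, and the next state is $\phi_t(x,\theta,H_{t+1})$. Along each history, at most $n\ge2$ states are reachable at each date, and each has at most $n$ actions. Let $V^{\rm fin}$ be its optimal value.

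For $t\ge1$, let $\ell(t)$ be the largest power of two dividing $t$, and let $p(t)=t-\ell(t)$. The *checkpoints* of $t$ are $P(t)=\{t,p(t),p(p(t)),\dots,0\}$. At most $J$ of them are nonzero, and $p(t)\in P(t-1)$. This is the indexing of Fenwick (1994). The use of redundant multiscale constraints to speed up a gradient method follows Sherman (2017).

**Definition 4.** A *record* at date $t$ is a tuple $(x_s)_{s\in P(t)}$ that begins with the initial state and in which each later $x_s$ is reachable from $x_{p(s)}$ along $H_t$. A *revision* at date $t$ replaces the state just produced by the transition with another state. Both must be reachable, without revisions, from the state occupied at date $p(t)$.

We use one index for each date, and its labels are pairs of a record and an action. Write $\bar\mu_t$ for the marginal of $\mu_t$ on records. Two maps connect the dates:

- $\mathrm{past}$ deletes the last entry of a date-$t$ record, which leaves a record at $p(t)$;
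- $\mathrm{step}$ takes a label at $t-1$, keeps the entries in $P(p(t))$, and appends the state produced by the action.

The result of $\mathrm{step}$ is a record because reachability is transitive. Applying these maps to distributions, define the total variation errors
$$v_t=\mathrm{TV}(\bar\mu_t,\mathrm{step}\,\mu_{t-1}),\qquad \delta_t=\sum_{s\in P(t)\setminus\{0\}}\mathrm{TV}(\mathrm{past}\,\bar\mu_s,\bar\mu_{p(s)}).$$
If every $v_t$ vanishes, so does every $\delta_t$. We penalize $\delta_t$ as well because errors then accumulate over at most $J$ checkpoints instead of $T$ periods. For $\Lambda\ge1$, let
$$F(\mu)=\sum_t\langle r_t,\mu_t\rangle-\sum_{t\ge1}\big[\delta_t+\Lambda\ell(t)(\delta_{t-1}+v_t+\delta_t)\big]. \tag{5}$$

**Algorithm 3: Executing a record schedule $\mu$**

Let $\nu_0$ be the point mass on the initial record. At each date $t$:

1. If $t\ge1$, define a law on records by $\nu_t(z,x)=\nu_{p(t)}(z)\,\bar\mu_t(x\mid z)$.
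2. If $t\ge1$, apply $\mathrm{step}$ to the current label. Change only its last entry, with the least possible probability, so that the record has law $\nu_t$.
3. Draw the action from $\mu_t$ conditional on the record.

Conditional laws on null events are taken to be uniform over the admissible values.

### 4.2 Performance of the checkpoint algorithm

**Theorem 2 (finite models with revisions).** *For every finite model and $\Lambda\ge1$, Algorithm 1 applied to (5), followed by Algorithm 3, gives a nonanticipative trajectory with*
$$\mathbb E\Big[\sum_tr_t-\Lambda\sum_{t\ge1}\ell(t)\,\mathbf 1\{\text{revision at }t\}\Big]\ge V^{\rm fin}-\epsilon T.$$
*Its cost per path is $\exp\big(O(\Lambda^2\epsilon^{-2}\log^5T\,\log n)\big)$.*

This theorem needs no convexity, order or metric. In a saving model, two balances reached from the same point in $\ell$ periods differ by $O(\ell)$ once flows are capped. A revision is then an injection that Lemma 1 repays, so the agent herself never revises anything.

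**Theorem 3 (several assets).** *Under Assumption 1 there is a feasible $\epsilon$-optimal policy whose cost per path is at most*
$$\exp\big((C\kappa/\epsilon)^C\log^6T\big).$$

**Corollary 1 (infinite horizon).** *Let the horizon be infinite, with $1\le R\le1/\beta$, $N=1/(1-\beta)\ge16$ and $\|X_0\|\le mN$. Keep parts 2 and 3 of Assumption 1 and the bounds on $q$ and $\chi$. Then a loss of at most $\epsilon N$ is attained at the cost in Theorem 3, or in Theorem 1 for the floor model, with $T$ replaced by $N$ and $\kappa$ by $1$. The policy consumes $\underline x$ after a finite date.*

## 5 Conclusion

Under Assumption 1, the stochastic saving problem with a safety net can be solved to any fixed accuracy without an exponential cost in either the horizon or the exogenous dimension. The cost is nearly quadratic in the horizon for the one-asset floor model and quasi-polynomial for a fixed number of assets. In both cases the floor bounds the utility price of a budget error, and this lets the agent execute an approximate solution of a concave relaxation.

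Two limitations remain. The dependence on $1/\epsilon$ is too large for the algorithms to be run with the parameters used in the proofs. We do not know whether monotone saving permits a quasi-polynomial dependence on $1/\epsilon$ in the one-asset model. Also, Theorem 3 does not cover irreversible discrete states such as permanent retirement, where a mistake cannot be repaid by consuming less.

## Appendix A Mathematical Proofs

**Proof of Proposition 1.** Let $T=4N$, $X_0=6$, and $Y_t=6$ for $t<2N$. At date $2N$ the agent learns that all remaining incomes equal $6$, with probability $2/3$, or all equal $-6$. Their mean is $2$.

For $t<N$ and $j\le N$, the lookahead ends before this news arrives. Rollout therefore solves the deterministic problem with income $6$ and then $2$. The floor does not bind in that problem, and its unique solution is constant consumption $4$. Hence $c_t=4$ for $t<N$.

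Put $\varphi(c)=c/6-1-\log(c/6)\ge0$ and $a_{-1}=0$. Call date $0$ and the dates with income $6$ good. At a good date, any policy has
$$\log c_t=\log6+(a_{t-1}-a_t)/6-\varphi(c_t).$$
At a bad date before the first transfer, $\log c_t\le(c_t+6)/6=(a_{t-1}-a_t)/6$. From the first transfer on, cash equals $1$ and $\log c_t\le0$.

Summing, rollout earns at most $\log6$ per good date, less $N\varphi(4)$. Consuming all cash earns exactly $\log6$ per good date and zero otherwise. The loss is at least $N(\log\frac32-\frac13)>0.018\,T$. ∎

**Proof of Lemma 1.** Let $\lambda_t=u'(\underline x)R^{T-t}\le L$, and define $\underline c_t$ by $\beta^tu'(\underline c_t)=\lambda_t$. Then $c_-\le\underline c_t\le\underline x$. Dropping time subscripts, the follower at $y$ imitates the guide at $x$ in three steps.

First, she limits withdrawals to her balances: $\hat q^k=\max\{q^k,-y^k\}$. The changes $s^k=\hat q^k-q^k$ satisfy $0\le s^k\le(x^k-y^k)^+$. Her remaining cash is $\hat z=y^1-\sum_k\hat q^k$, and
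$$c+a^1-\hat z\le E,\qquad E:=(x^1-y^1)^++\sum_ks^k.$$

Second, she reduces positive deposits by a total of $\sigma=(\underline c-\hat z)^+$. This is possible because $y^1\ge\underline x\ge\underline c$. Her cash is now $z=\hat z+\sigma\ge\underline c$.

Third, she consumes $c'=\max\{\underline c,\min\{c,z-a^1\}\}\le z$. Each of her deposits lies between $0$ and $q^k$, so the choice is feasible.

Her total deficit in the accounts $k\ge2$ is at most $D(x,y)-E+\sigma$, and her cash deficit is $(a^1-z+c')^+$. We claim that
$$(a^1-z+c')^++\sigma\le E+c'-c.$$
If $a^1-z+c'\ge0$, the left side equals $a^1-\hat z+c'$ and the claim follows. Otherwise $c'<z-a^1$. This forces $c'\ge c$ and $\sigma=0$, and the claim again holds. Therefore
$$0\le D(a,a')\le D(x,y)+c'-c. \tag{A.1}$$

Either $\underline c\le c'\le c$ or $c<c'=\underline c$. In both cases concavity gives
$$\beta^t[u(c')-u(c)]\ge\lambda_t(c'-c).$$
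By monotonicity, $D(f(a),f(a'))\le\|f(a)-f(a\wedge a')\|\le R\,D(a,a')$. Write $D_t=D(x_t,y_t)$. Since $R\lambda_{t+1}=\lambda_t$, the triangle inequality and (A.1) yield
$$\lambda_{t+1}D_{t+1}\le\lambda_tD_t+\beta^t[u(c'_t)-u(c_t)]+L(e_{t+1}+e'_{t+1}).$$
At $t=T-1$, (A.1) gives the same inequality with the date-$T$ terms set to zero. Sum over $t$ and use $D_0=e_0$. ∎

**Proof of Lemma 2.** Every policy satisfies $\|X_{t+1}\|\le\xi_{t+1}+R(\|X_t\|-c_t)$. Hence $\sum_tR^{-t}c_t\le\|X_0\|+\sum_t\xi_t$, and $\mathbb E\sum_tc_t\le2\kappa mT$. Concavity of $u$ gives $V<\infty$, and consuming $\underline x$ gives $V>-\infty$.

Take a policy within $\epsilon T$ of $V$. By fixing its random seed, we may take it to be nonrandomized. Keep its states, deposits and options, and replace $c_t$ by $\min\{c_t,c_+\}$. End-of-period balances do not fall, so there are no injections. The expected loss is at most $u'(c_+)\,2\kappa mT\le\epsilon T$. ∎

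**Proof of Lemma 3.** Fix $b$ and a history, and let $\psi^k$ be the vector used in the $k$-th update there. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$\begin{aligned}\mathrm{KL}(\mu^*_b\|\mu_b^{k+1})-\mathrm{KL}(\mu^*_b\|\mu_b^k)&=-\alpha\langle\psi^k,\mu_b^*\rangle+\log\langle\mu_b^k,e^{\alpha\psi^k}\rangle\\&\le-\alpha\langle\psi^k,\mu_b^*-\mu_b^k\rangle+\alpha^2|\mu_b^k|.\end{aligned}$$
Summing over $k$ gives
$$\sum_{k<K}\langle\psi^k,\mu^*_b-\mu_b^k\rangle\le\alpha^{-1}\mathrm{KL}(\mu^*_b\|\mu_b^0)+\alpha\sum_{k<K}|\mu_b^k|. \tag{A.2}$$

Now evaluate at the true history $H_{t_b}$. The function $\mu^k$ depends only on the seeds before $\zeta^k$. Given those seeds, the extension of $H_{t_b}$ by $\zeta^k$ has the law of $H$, is independent of $U^k$, and has $H_{t_b}$ as its prefix. Hence
$$W_b\,\mathbb E\langle\psi^k,\mu_b^*-\mu_b^k\rangle=\mathbb E\langle\nabla_bF(\mu^k,H),\mu^*_b-\mu_b^k\rangle.$$
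By concavity, the sum over $b$ is at least $\mathbb EF(\mu^*)-\mathbb EF(\mu^k)$. Combining this with (A.2) proves (3). Each call makes at most $\Delta+1$ calls at the previous level, which gives the count. ∎

**Proof of Lemma 4.** *Reference path.* Let a follower in the clipped model imitate the guide of Lemma 2. Her leakage is at most $(\xi_t-\bar\xi)^+$. By Lemma 1 and (2), her path $(x^*_t,c^*_t)$ has $c^*_t\in[c_-,c_+]$ and expected utility at least $V-3\epsilon T$.

Bernoulli's inequality gives $R-1\le\kappa/T$ and $1-\beta\le\kappa/T$. Also $x^*_{t+1}\le Rx^*_t+\bar\xi$, so $x^*_t\le2\kappa\bar\xi T$. Thus $w_t=x_t^*-\underline x$ satisfies
$$0\le w_t\le MT,\qquad|w_{t+1}-w_t|\le(R-1)x_t^*+Rc_++\bar\xi\le M.$$

*Block lengths.* Start with the least power of two $\ell$ for which $w_0\le4A\ell$. When a block of length $\ell$ ends at date $t$, choose the next length as follows:

- halve it if $\ell\ge2$ and $w_t<A\ell$;
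- double it if $w_t>4A\ell$ and $2\ell$ divides $t$;
- keep it otherwise.

A final block that would extend past $T$ is left idle.

At the start of each block we have $w_t\le(4A+M)\ell$, with $w_t\le4A\ell$ if $2\ell$ divides $t$, and $w_t\ge A\ell$ if $\ell\ge2$. These bounds hold initially. When the length is kept, they follow from the rule, because $2\ell$ divides one of any two consecutive starting dates. Just after a change of length, the increment bound gives $|w_t-2A\ell|\le2M\ell$, which implies them because $A\ge16M$.

Call a maximal run of blocks of equal length a *phase*. Between two changes, $w$ moves by at least $(A-2M)\ell\ge A\ell/2$. So every phase other than the first and last takes at least $A\ell/(2M)$ periods. Every length $\ell\ge2$ is at most $MT/A$. Consequently
$$\sum_{\text{phases with }\ell\ge2}\ell\le4MT/A. \tag{A.3}$$

*Programs.* If $\ell=1$, round $x_t^*$ up and $c_t^*$ down to the grids. The program leaves at least $x^*_{t+1}$.

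If $\ell\ge2$, let $\hat c$ be the average of $c^*$ over the preceding block of the same phase, or $c_-$ in its first block. Round $\hat c$ down and $x_t^*+\ell\hat c$ up. The latter is within the grid because $w_t+\ell\hat c\le(4A+2M)\ell$. Both numbers are known at date $t$.

In such a block $w\ge(A-M)\ell>0$, so the reference path receives no transfer. Since $R\ge1$, induction on $j$ shows that the program's cash satisfies
$$x_{t+j}-x^*_{t+j}\ge(\ell-j)\hat c+\sum_{s=t}^{t+j-1}c^*_s,\qquad0\le j\le\ell.$$
The target consumption is therefore affordable throughout. The cash left at the end covers the unrounded starting cash of the next block in the phase.

*Losses.* For this schedule, the integral in $G$ is the shortfall of carried cash at the start of each block. The shortfall is at most $\ell/A$, plus $M\ell$ at the start of a phase with $\ell\ge2$. By (A.3), the total penalty is at most $L(1+4M^2)T/A$. Rounding consumption costs at most $LT/A$.

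By Jensen's inequality, consuming $\hat c$ for $\ell$ periods gives at least the undiscounted utility of the preceding reference block. The discount factors differ by at most $2\ell(1-\beta)\le2\kappa M/A$. Normalized utility lies in $[0,LM]$, so the delay costs at most $2\kappa LM^2T/A$.

Finally, each phase with $\ell\ge2$ leaves at most $2\ell$ reference periods unmatched. By (A.3) they cost at most $8LM^2T/A$. These losses sum to at most $16\kappa LM^2T/A\le\epsilon T$. ∎

**Proof of Lemma 5.** A block containing $B$ starts no later than $B$, so $\nu_B$ is known at $t_B$. The scaling gives $\sum_{B\ni t}|\nu_B|=\min\{1,\sum_{B\ni t}|\mu_B|\}$. Hence $\sum_B\ell_B(|\mu_B|-|\nu_B|)=\mathrm{Ex}(\mu)$, and
$$G(\nu)\ge G(\mu)-\Gamma\,\mathrm{Ex}(\mu).$$

Condition on $H$ and $\mu$. Suppose the guide runs each program starting before $t$ with its probability under $\nu$. She is then free at $t$ with probability
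$$1-\sum_{B\ni t,\;t_B<t}|\nu_B|\;\ge\;\sum_{B:\,t_B=t}|\nu_B|.$$
The matching in step 3 therefore exists, depends only on $H_t$ and $\mu$, and extends the induction.

On the free mass, carried cash and new cash have the tail functions $\mathrm{In}_t$ and $\mathrm{Out}_t$ computed from $\nu$. Under quantile matching, the event that carried cash is at most $y$ and new cash exceeds $y$ has probability $(\mathrm{Out}_t(y)-\mathrm{In}_t(y))^+$. The integral of this probability is the expected shortfall.

Relative to the true model, the guide's injection is at most this shortfall plus $(\xi_t-\bar\xi)^+$. Lemma 1 and (2) give the result. ∎

**Proof of Theorem 1.** We show that the algorithm run at accuracy $\epsilon$ loses at most $7\epsilon T$.

Take $W_B=3\Gamma\ell_B$. On non-idle labels, let $W_B\psi_B$ be the $B$-th component of a supergradient of $G$, minus
$$2\Gamma\ell_B\,\mathbf 1\Big\{\sum_{B'\ni t}|\mu_{B'}|>1\Big\}$$
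at a uniformly drawn $t\in B$. Throughout, take the derivative of $s^+$ to be $\mathbf 1\{s>0\}$. This computation reads the blocks containing $t$ and those that start or end at an endpoint of $B$. Thus $\Delta\le5J$.

Let the prior put mass $1-1/(2J)$ on the idle label and spread the rest uniformly. For the schedule $\mu^*$ of Lemma 4, the divergence is $\log(2Jn)$ on a used block and at most $1/J$ on any other. Used blocks are disjoint, and $\sum_B\ell_B\le JT$. Hence
$$\sum_BW_B\,\mathrm{KL}(\mu_B^*\|\mu_B^0)\le3\Gamma T\,(1+\log(2Jn)).$$
Every schedule also satisfies $\sum_BW_B|\mu_B|\le3\Gamma(T+\mathrm{Ex}(\mu))$. Choose
$$\alpha=\frac{\epsilon}{3\Gamma},\qquad K=\big\lceil9\Gamma^2\epsilon^{-2}(1+\log(2Jn))\big\rceil.$$
Since $\mathrm{Ex}(\mu^*)=0$, inequality (3) gives
$$\mathbb EG(\mu^*)-\mathbb E[G(\mu)-2\Gamma\,\mathrm{Ex}(\mu)]\le2\epsilon T+\epsilon\,\mathbb E\,\mathrm{Ex}(\mu).$$
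As $\epsilon\le\Gamma$, it follows that $\mathbb E[G(\mu)-\Gamma\,\mathrm{Ex}(\mu)]\ge\mathbb EG(\mu^*)-2\epsilon T$. By Lemmas 4 and 5, the policy earns at least $V-7\epsilon T$.

A path contains at most $2T$ blocks, and each needs at most $(5J+2)^K$ calls. A call simulates one continuation, runs $O(Jn)$ programs and integrates step functions. This takes $T(Jn)^{O(1)}$ operations. Finally, $n,\Gamma\le(C\kappa/\epsilon)^C$, so $K\le(C\kappa/\epsilon)^C\log\log T$. ∎

**Proof of Theorem 2.** *Execution.* Condition on $H$ and $\mu$. The laws $\nu_t$ and $\bar\mu_t$ share the conditional law of their last entry. Therefore
$$\begin{aligned}\mathrm{TV}(\nu_t,\bar\mu_t)&=\mathrm{TV}(\nu_{p(t)},\mathrm{past}\,\bar\mu_t)\\&\le\mathrm{TV}(\nu_{p(t)},\bar\mu_{p(t)})+\mathrm{TV}(\bar\mu_{p(t)},\mathrm{past}\,\bar\mu_t).\end{aligned}$$
Induction gives $\mathrm{TV}(\nu_t,\bar\mu_t)\le\delta_t$. Let $\hat\nu_t$ be the law of the label after the action is drawn. Then $\mathrm{TV}(\hat\nu_t,\mu_t)\le\delta_t$, so the expected reward at $t$ is at least $\langle r_t,\mu_t\rangle-\delta_t$.

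By construction, the marginal of $\nu_{t-1}$ on $P(s)$ is $\nu_s$ for every $s\in P(t-1)$. Taking $s=p(t)$ shows that $\mathrm{step}\,\hat\nu_{t-1}$ and $\nu_t$ have the same marginal on $P(p(t))$. Maximal coupling of their last entries, conditional on the other entries, implements step 2. It changes the last entry with probability
$$\mathrm{TV}(\mathrm{step}\,\hat\nu_{t-1},\nu_t)\le\delta_{t-1}+v_t+\delta_t.$$

Both tuples are records with the same entry at $p(t)$, and earlier entries are never altered. Such a change is therefore a revision. All laws used at date $t$ depend only on $H_t$ and $\mu$. The expected net payoff is thus at least $\mathbb EF(\mu)$.

*Optimization.* The function (5) is concave. Since $\sum_t\ell(t)\le JT$, the coefficients of its total variation terms sum to at most
$$JT+\Lambda JT(2J+1)\le4\Lambda J^2T.$$
Each such term involves two dates and, before weighting, has partial derivatives bounded by $1/2$. Let $W_t$ be one plus half the sum of the coefficients of the terms involving $\mu_t$. Then $\sum_tW_t\le5\Lambda J^2T$.

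To form $\psi_t$, draw the reward term or one of those terms in proportion to its contribution to $W_t$. Divide its supergradient by that contribution. This gives $\Delta\le2$. Uniform priors have divergence at most $(J+1)\log n$ from any schedule, since there are at most $n^{J+1}$ labels.

An optimal policy exists by backward induction. Its records and actions form a schedule of point masses with no errors and $\mathbb EF=V^{\rm fin}$. Choose
$$\alpha=\frac{\epsilon}{10\Lambda J^2},\qquad K=\lceil\alpha^{-2}(J+1)\log n\rceil.$$
The right side of (3) is then at most $\epsilon T$. There are at most $T4^K$ calls. Each call, including the enumeration of records, takes $(Tn^J)^{O(1)}$ operations. ∎

**Proof of Theorem 3.** *Finite model.* Let $\eta=\min\{c_-/(2d),\,\epsilon/(3\kappa Ld)\}$. Allow the feasible choices with $c\in\eta\mathbb Z\cap[c_-/2,c_+]$ and $q\in\eta\mathbb Z^{d-1}$. Such a choice always exists.

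Fix $i_0\in I$. To define $\tilde f_t(a,i)$, move from $f_t(a,i_0)$ toward $f_t(a,i)$, stopping on arrival or after distance $\bar\xi$. Then round down to the lattice $(\underline x,0,\dots,0)+\eta\mathbb Z_+^d$. This gives
$$\|\tilde f_t(a,i)-f_t(a,i)\|\le(\xi_{t+1}-\bar\xi)^++d\eta,\qquad\|\tilde f_t(a,i)-f_t(a,i_0)\|\le\bar\xi+d\eta. \tag{A.4}$$

If two states are at distance $\rho$, any successors along the same history are at distance at most $R(\rho+c_++4dm)+2\bar\xi+2d\eta$. States reached from a common state in $\ell$ periods are therefore within $M'\ell$ of each other, where
$$M'=\kappa(c_++4dm+2\bar\xi+2d\eta).$$
In particular, $n=\lceil|I|(2M'T/\eta+1)^d\rceil$ bounds the numbers of reachable states and of actions.

*Its value.* Let a follower in this model imitate the guide of Lemma 2. She computes $(c',q')$ by Lemma 1, rounds $q'$ toward zero, and consumes $\eta\lfloor c'/\eta\rfloor-(d-1)\eta$. This choice is allowed. It loses at most $Ld\eta$ in utility and leaves a deficit of at most $d\eta$ relative to $a'$.

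By (A.4), her leakage is at most $(R+1)d\eta+(\xi_{t+1}-\bar\xi)^+$. Lemma 1 and (2) show that the finite model has value at least $V-4\epsilon T$.

*Execution.* Period rewards lie in intervals of length $\bar u=1+Lc_++2m$. Rescale them to $[0,1]$ and apply Theorem 2 with accuracy $\epsilon/\bar u$ and $\Lambda=\max\{1,LM'/\bar u\}$. The resulting trajectory is a guide for the true model, with $e_0=0$ and
$$e_t\le M'\ell(t)\,\mathbf 1\{\text{revision at }t\}+(\xi_t-\bar\xi)^++d\eta.$$
The revision charges in Theorem 2 cover $L$ times the first term. By Lemma 1 and (2), the agent who follows this guide earns at least $V-7\epsilon T$.

The quantities $\Lambda$, $\bar u$, $M'$ and $1/\eta$ are at most $(C\kappa/\epsilon)^C$. Replacing $\epsilon$ by $\epsilon/7$ proves the theorem. ∎

**Proof of Corollary 1.** Since $\beta R\le1$, the budget inequality in the proof of Lemma 2 gives $\mathbb E\sum_t\beta^tc_t\le2mN$ for every policy. Let $\bar c=\max\{\underline x,(2m/\epsilon)^{1/\gamma}\}$. Concavity gives $u(c)\le u(\bar c)+u'(\bar c)c$. Hence expected utility from date $T$ onward exceeds that of always consuming $\underline x$ by at most
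$$\epsilon N+\beta^TN\,[u(\bar c)-u(\underline x)+2m].$$
This is at most $2\epsilon N$ for $T=\lceil CN\log(2/\epsilon)\rceil\ge N$.

Because $\beta^{-N}\le4$, we have $(R/\beta)^T\le\beta^{-2T}\le(C/\epsilon)^C$. Apply Theorem 1 or 3 to the first $T$ periods with accuracy $\epsilon N/T$, and consume $\underline x$ afterwards. The loss is at most $3\epsilon N$. Replacing $\epsilon$ by $\epsilon/3$ gives the stated bounds. ∎

## References

BELOMESTNY, D. (2026): "The cost of solving a discounted Bellman equation at one state," arXiv:2612.24076.

CAI, Y., AND K. L. JUDD (2023): "A simple but powerful simulated certainty equivalent approximation method for dynamic stochastic problems," *Quantitative Economics*, 14 (2), 651–687.

CESA-BIANCHI, N., AND G. LUGOSI (2006): *Prediction, Learning, and Games*: Cambridge University Press.

CETIN, S., Y. CHEN, AND D. A. GOLDBERG (2025): "Online stochastic packing and combinatorial allocation with general correlations," arXiv:2508.13458.

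CHEN, Y., AND D. A. GOLDBERG (2018): "Beating the curse of dimensionality in options pricing and optimal stopping," arXiv:1807.02227.

DRUEDAHL, J., AND T. H. JØRGENSEN (2017): "A general endogenous grid method for multi-dimensional models with non-convexities and constraints," *Journal of Economic Dynamics and Control*, 74, 87–107.

FENWICK, P. M. (1994): "A new data structure for cumulative frequency tables," *Software: Practice and Experience*, 24 (3), 327–336.

HALMAN, N., D. KLABJAN, C.-L. LI, J. ORLIN, AND D. SIMCHI-LEVI (2014): "Fully polynomial time approximation schemes for stochastic dynamic programs," *SIAM Journal on Discrete Mathematics*, 28 (4), 1725–1796.

HUBBARD, R. G., J. SKINNER, AND S. P. ZELDES (1995): "Precautionary saving and social insurance," *Journal of Political Economy*, 103 (2), 360–399.

ISKHAKOV, F., T. H. JØRGENSEN, J. RUST, AND B. SCHJERNING (2017): "The endogenous grid method for discrete-continuous dynamic choice models with (or without) taste shocks," *Quantitative Economics*, 8 (2), 317–365.

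KEARNS, M., Y. MANSOUR, AND A. Y. NG (2002): "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 49, 193–208.

LIU, W., AND F. ISKHAKOV (2026): "Policy-tree descendant algorithm for solving consumption–saving problems with a safety net," arXiv:2612.26923.

MANNE, A. S. (1960): "Linear programming and sequential decisions," *Management Science*, 6 (3), 259–267.

RUST, J. (1997): "Using randomization to break the curse of dimensionality," *Econometrica*, 65 (3), 487–516.

SHERMAN, J. (2017): "Generalized preconditioning and undirected minimum-cost flow," *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, 772–780.

ZHANG, J., AND P. JAILLET (2025): "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392.
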